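# Stably Well-posed Vector Variational Inequalities and Their Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth problems with $l\ge2$ criteria, ordered componentwise, on the closed unit ball of $\mathbb R^n$, whose vector variational inequality is Hausdorff well-posed and stays so under small perturbations. For $n\ge\max\{6,2l-2\}$ we classify them up to deformation: the connected components of the set of these problems correspond bijectively to the isotopy classes of compact contractible smooth domains in $\mathbb R^{l-1}$. When all solutions are interior and the Jacobian has rank $l-1$ there, the efficient set is homeomorphic to the corresponding domain. In this range of dimensions, all such problems can be deformed into strongly convex ones if and only if $l\le4$. For $l\ge5$ there are infinitely many classes, and for $l\ge7$ no algorithm decides whether a polynomial problem is in the convex class.

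**Keywords:** vector optimization, vector variational inequality, well-posedness, efficient set, contractible manifold.

**Mathematics Subject Classification (2020):** 90C29, 90C31, 49K40, 57R52

## 1 Introduction

Well-posedness of a differentiable convex minimization problem can be read from the associated variational inequality [12]. Rocca [19] (see also [8]) took this idea to vector problems. He calls a vector variational inequality Hausdorff well-posed when its approximate solutions approach the efficient set. He shows that this property implies well-posedness of the optimization problem, and he obtains it under strict convexity and compactness.

The property itself does not mention convexity. It says that the first order conditions have no spurious solutions, a requirement also studied in vector invexity [17]. Two questions arise. What can the efficient set of such a problem look like? Can the problem always be reached from a convex one, by moving the data continuously without losing the property?

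The known results concern convex or scalar problems. Following ideas of Smale [20], Hamada et al. [9] prove that the efficient set of a strongly convex problem is a curved simplex under a rank condition. Boumal, Criscitiello and Rebjock [3] determine the solution sets of smooth scalar functions on $\mathbb R^n$ with a global Polyak–Łojasiewicz inequality. These are contractible manifolds without boundary, so a compact one is a point. Kvalheim [11] proves that the proper smooth functions on $\mathbb R^n$ whose only critical point is a minimizer form a path-connected space when $n\ne4,5$.

We answer both questions for smooth problems on a ball, with the componentwise order, when well-posedness survives small perturbations. The main result, Theorem 4, says that for $n\ge\max\{6,2l-2\}$ the deformation classes of these problems are exactly the isotopy classes of compact contractible smooth domains in $\mathbb R^{l-1}$. In these dimensions the convex class is the only one for at most four criteria. From five criteria on, there are open sets of well-posed problems whose efficient sets are contractible manifolds other than balls.

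Two ideas come from the scalar literature. We realize a contractible manifold as a solution set by adding dimensions, as in [3], and we compare a space of functions with a space of domains, as in [11]. The main new step is to shrink the feasible set across the boundary of the efficient set without creating spurious solutions.

Section 2 recalls the definitions and the topological results we use. Section 3 characterizes stable well-posedness in every dimension. Section 4 describes the efficient sets, and Section 5 contains the classification and its consequences.

## 2 Well-posed vector variational inequalities and contractible domains

Throughout, $l\ge2$, $C=\mathbb R^l_+$, $f_0(x)=\|x\|^2-1$, $K=\{f_0\le0\}\subseteq\mathbb R^n$ and $f\in C^\infty(K,\mathbb R^l)$. Maps are extended smoothly beyond $K$ when needed. Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\Delta$ is the unit simplex of $\mathbb R^l$.

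A point $x\in K$ is *efficient* if no $y\in K$ has $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is *weakly efficient* if no $y\in K$ has $f(y)<f(x)$. The efficient set is $\operatorname{Eff}(f,K)$. By compactness, every $x\in K$ admits an efficient $y$ with $f(y)\le f(x)$. Every weakly efficient point solves

$$VVI(f',K)\qquad\qquad f'(x)(y-x)\notin-\operatorname{int}C,\qquad\forall y\in K.$$

The word *solution* will always refer to this inequality. For $c^0\in\operatorname{int}C$ and $\varepsilon>0$ put

$$\operatorname{Eff}_{\varepsilon c^0}(f,K)=\{x\in K: f(y)-f(x)+\varepsilon c^0\notin-C\setminus\{0\},\ \forall y\in K\},$$

$$T_\varepsilon(c^0)=\{x\in K: f'(x)(y-x)\notin-\sqrt\varepsilon\,\|y-x\|c^0-\operatorname{int}C,\ \forall y\in K\},$$

and write $e(E,F)=\sup_{a\in E}d(a,F)$.

**Definition 1** ([19]). *$VVI(f',K)$ is* Hausdorff well-posed *if $e(T_\varepsilon(c^0),\operatorname{Eff}(f,K))\to0$ as $\varepsilon\downarrow0$, for each $c^0\in\operatorname{int}C$.*

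In that case every solution is a limit of efficient points, and so is weakly efficient. We use the residual

$$\rho_f(x)=\min\Big\{\Big\|\sum_{i=1}^l\lambda_if_i'(x)+\mu f_0'(x)\Big\|:\ \lambda\in\Delta,\ \mu\ge0,\ \mu f_0(x)=0\Big\}.$$

By the minimax theorem, $\rho_f(x)$ is the maximum of $\min_i(-f_i'(x)v)$ over the vectors $v$ of the tangent cone to $K$ at $x$ with $\|v\|\le1$. Hence the solutions are the zeros of $\rho_f$, and

$$T_\varepsilon(c^0)\subseteq\{x\in K:\rho_f(x)\le\sqrt\varepsilon\,\max_ic^0_i\}.\tag{1}$$

At a solution, a minimizing pair $(\lambda,\mu)$ is called a *multiplier*. Its Lagrangian $L=\lambda\cdot f+\mu f_0$ satisfies $L'(x)=0$.

A *domain* in $\mathbb R^m$ is a compact smooth $m$-dimensional submanifold with boundary. It can be written as $\{\tau\le0\}$, where $\tau$ is smooth near the domain and has $0$ as a regular value. We call $\tau$ a *defining function*. Two domains are *isotopic* if a smooth isotopy of $\mathbb R^m$ takes one onto the other. We collect some classical results.

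**Theorem 1.**

*i) A compact contractible smooth manifold of dimension $m\ge6$ with simply connected boundary is diffeomorphic to a ball (Smale, see [14, §9]). So is every contractible domain in $\mathbb R^m$ for $m\le3$ (Schoenflies, Alexander [1]).*

*ii) Two domains of $\mathbb R^m$ diffeomorphic to a ball are isotopic [18].*

*iii) For $m\ge6$, every orientation-preserving diffeomorphism of the closed $m$-ball is smoothly isotopic to the identity [6].*

*iv) For each $m\ge4$ there are infinitely many pairwise non-homeomorphic contractible domains $D\subseteq\mathbb R^m$. For $m=4$ they can be chosen so that $D\times[0,1]$, with rounded corners, is diffeomorphic to a ball [5, 13, 16].*

*v) For $m\ge6$, every finitely presented group $G$ with $H_1(G)=H_2(G)=0$ is the fundamental group of the boundary of a compact contractible smooth $m$-manifold [10]. No algorithm decides whether a finite presentation of such a group defines the trivial group (Novikov, see [7]).*

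In iv), one takes Mazur manifolds when $m=4$. When $m\ge5$, one takes complements in $S^m$ of regular neighborhoods of acyclic 2-complexes with different fundamental groups.

We also recall that a compact contractible manifold of dimension at least two has connected boundary. Its double is therefore simply connected, by van Kampen's theorem.

## 3 A notion of stable well-posedness

**Definition 2.** *$VVI(f',K)$ is* stably well-posed *if $VVI(\tilde f',K)$ is Hausdorff well-posed for all $\tilde f$ in a $C^\infty$-neighborhood of $f$. We denote by $\mathcal W_{n,l}$ the set of these maps $f$.*

The set $\mathcal W_{n,l}$ is open, so two points of one connected component are joined by a polygonal path in it.

Let $x$ be a solution with multiplier $(\lambda,\mu)$. A *critical direction* is a vector $v\ne0$ with

$$f'(x)v\le0,\qquad\mu f_0'(x)v\le0.$$

Since $L'(x)v=0$, such a vector satisfies $\lambda_if_i'(x)v=0$ for all $i$ and $\mu f_0'(x)v=0$. Consider the following conditions, the first of which is in the tradition of [20, 23].

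**(A)** $L''(x)(v,v)>0$ for every solution $x$, every multiplier and every corresponding critical direction $v$.

**(B)** If $x$ is a solution, $y$ is feasible and $f(y)\le f(x)$, then $y=x$.

**Theorem 2.** *The following are equivalent:*

*i) $f\in\mathcal W_{n,l}$;*

*ii) (A) and (B) hold;*

*iii) there is $\kappa>0$ such that, for all smooth $\tilde f$ in a $C^2$-neighborhood of $f$ and all $x,y\in K$,*

$$\tilde f(y)\le\tilde f(x)\quad\Longrightarrow\quad\|y-x\|\le\kappa\,\rho_{\tilde f}(x).\tag{2}$$

*Proof:* i) ⇒ ii). If a condition fails, we find arbitrarily small perturbations having a solution that is not weakly efficient. If (B) fails, subtract from every criterion a small bump that is positive at $y$ and vanishes near $x$.

Suppose that (A) fails, and give $\mu$ the index $0$. The multipliers at $x$ whose support lies in that of $(\lambda,\mu)$ form a polytope. We replace $(\lambda,\mu)$ by a vertex at which $L''(x)(v,v)\le0$, and call its support $J$. Then $f_j'(x)v=0$ for $j\in J$. Since we are at a vertex, the multiplier gives the only linear relation among these gradients, up to a factor.

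For small $\alpha>0$ put $\tilde f_0=f_0$ and, for $i\ge1$,

$$\tilde f_i=f_i-\alpha\|\cdot-x\|^2\quad(i\in J),\qquad\tilde f_i=f_i-\alpha\langle v,\cdot-x\rangle\quad(i\notin J).$$

The point $x$ remains a solution, and the new Lagrangian has negative second derivative along $v$. The range of $z\mapsto(\tilde f_j'(x)z)_{j\in J}$ is the hyperplane orthogonal to the multiplier. Thus some $z$ satisfies

$$2\tilde f_j'(x)z+\tilde f_j''(x)(v,v)<0,\qquad j\in J.$$

For small $t>0$, all criteria are strictly smaller at $x+tv+t^2z$ than at $x$. This point is feasible if $\mu>0$ or $x\in\operatorname{int}K$. In the remaining case use $\tilde f(\cdot+\alpha x)$, which moves the configuration into $\operatorname{int}K$.

ii) ⇒ iii). Otherwise there are $f^k\to f$ in $C^2$ and points $x^k,y^k$ with

$$f^k(y^k)\le f^k(x^k),\qquad\delta_k:=\|y^k-x^k\|>k\,\rho_{f^k}(x^k).$$

Let $(\lambda^k,\mu_k)$ attain the residual, and put $L_k=\lambda^k\cdot f^k+\mu_kf_0$. These pairs are bounded. Along a subsequence, $(x^k,\lambda^k,\mu_k)$ converges to a solution $x$ for $f$ with a multiplier $(\lambda,\mu)$. By (B), $y^k\to x$, and we may assume $(y^k-x^k)/\delta_k\to v$.

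As $\mu_k(f_0(y^k)-f_0(x^k))\le0$, the direction $v$ is critical. Moreover,

$$0\ge L_k(y^k)-L_k(x^k)\ge-\delta_k^2/k+\tfrac12\delta_k^2\big(L''(x)(v,v)+o(1)\big),$$

which contradicts (A).

iii) ⇒ i). Choosing $y$ efficient in (2) gives $d(x,\operatorname{Eff}(\tilde f,K))\le\kappa\rho_{\tilde f}(x)$. Now apply (1). □

**Corollary 1.** *If $f\in\mathcal W_{n,l}$, the solutions are exactly the efficient points. Both $e(T_\varepsilon(c^0),\operatorname{Eff}(f,K))$ and $e(\operatorname{Eff}_{\varepsilon c^0}(f,K),\operatorname{Eff}(f,K))$ are $O(\sqrt\varepsilon)$. Moreover, for some $\kappa'$,*

$$\max_{y\in K}\min_i\big(f_i(x)-f_i(y)\big)\le\kappa'\rho_f(x)^2,\qquad x\in K.$$

*Proof:* The first two assertions follow from (1), (2) and the estimate $e(\operatorname{Eff}_{\varepsilon c^0}(f,K),T_\varepsilon(c^0))\le\sqrt\varepsilon$ of [19, Theorem 5]. For the last one, let $y$ attain the maximum, so that $f(y)\le f(x)$, and let $L$ attain the residual at $x$. The left side is at most $L(x)-L(y)\le\rho_f(x)\|y-x\|+O(\|y-x\|^2)$, and (2) applies. □

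The last inequality is of the Polyak–Łojasiewicz type used in [21] to obtain linear convergence of descent methods.

**Example 1.** Strongly convex problems, by which we mean those with all $f_i''$ positive definite, satisfy (A) and (B). They form a convex set, so they lie in a single component of $\mathcal W_{n,l}$. We call it the *convex component*.

The conditions also hold for $f(s,w)=(s,-s,\phi(s))+\|w\|^2\mathbf 1$, where $\phi$ is any smooth function of one variable. Indeed, solutions have $w=0$, and critical directions have zero $s$-component. Thus a single criterion may have many strict local minima.

Let $H=\{h\in\mathbb R^l:\sum h_i=0\}\cong\mathbb R^{l-1}$, and let $\pi$ be the orthogonal projection onto $H$.

**Proposition 1.** *If $f\in\mathcal W_{n,l}$, then $P=\operatorname{Eff}(f,K)$ is compact and contractible, and $\pi f$ is injective on $P$.*

*Proof:* The solution set $P$ is closed. Two values with the same projection are comparable, so (B) gives injectivity.

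A partition of unity gives a smooth vector field $V$ on $K\setminus P$ with $f'V<0$, pointing inward on $\partial K\setminus P$. Scale it so that $\|V\|\le d(\cdot,P)$. Its flow is defined for all positive times, and we let it fix $P$. The limit points of a trajectory lie in $P$ and have the same value of $f$. By (B), each trajectory converges.

By (B) and compactness, the sets $\{z\in K:f(z)\le f(y)\}$ shrink to $x$ as $y\to x\in P$. A trajectory that comes close to $x$ therefore stays close to $x$. Hence the flow extends continuously to $[0,\infty]\times K$, and is a deformation retraction of $K$ onto $P$. □

Conditions (A) and (B) make sense on any domain $N$, with a defining function in place of $f_0$ and with solutions defined by the existence of a multiplier. They do not depend on the defining function and are invariant under diffeomorphisms. When they hold, we call $(N,f)$ *admissible*.

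A *deformation* is a piecewise smooth family of admissible pairs $(N_t,f^t)$. By isotopy extension, a diffeomorphism $\Phi_0:K\to N_0$ continues to a family $\Phi_t:K\to N_t$. Then $f^t\circ\Phi_t$ is a path in $\mathcal W_{n,l}$.

An exterior penalty moves all solutions off the boundary. Fix a smooth function $\chi$ that vanishes on $(-\infty,0]$, with $\chi''>0$ on $(0,\infty)$ and $\chi'(s)\to\infty$ as $s\to\infty$. Put

$$\chi_\alpha(s)=\alpha\chi(s/\alpha),\qquad f^\alpha=f+\chi_\alpha(f_0)\mathbf 1.$$

**Lemma 1.** *Let $f_0$ be a defining function of a domain $N$, let $N_t=\{f_0\le t\}$, and fix a small $t_0>0$. Let $\mathcal F$ be a $C^2$-compact family of smooth maps on $N_{t_0}$, all admissible on $N$. For small $\alpha$, the pairs $(N_t,f^\alpha)$ with $f\in\mathcal F$ and $0\le t\le t_0$ are admissible, and those with $t=t_0$ have no boundary solutions.*

*If a given $(N,f)$ has no boundary solutions, then for small $\alpha$ all the pairs $(N_t,f^\alpha)$ have the same solutions as $(N,f)$.*

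*Proof:* Let $x$ be a solution of $(N_t,f^\alpha)$ with multiplier $(\lambda,\mu)$. Put

$$s=f_0(x),\qquad p=\chi_\alpha'(s),\qquad L=\lambda\cdot f+(p+\mu)f_0.$$

Then $L'(x)=0$. Since $f_0'\ne0$ on $\{0\le f_0\le t_0\}$, the number $p+\mu$ is bounded. Hence $s/\alpha$ is bounded above. As $\alpha\to0$, every limit of $(f,x,\lambda,p+\mu)$ is a member of $\mathcal F$ with a solution on $N$ and a multiplier. This proves the assertions on the location of the solutions.

Suppose that admissibility fails along a sequence $\alpha\to0$. Passing to a subsequence, we assume that these data converge, and that either $p\to0$ or $s/\alpha$ stays in a compact subset of $(0,\infty)$.

If (A) fails, there are unit vectors $v$ with

$$f'(x)v+p\,(f_0'(x)v)\mathbf 1\le0,\qquad\mu f_0'(x)v=0,\qquad L''(x)(v,v)+\chi_\alpha''(s)(f_0'(x)v)^2\le0.$$

In the second alternative $\chi_\alpha''(s)\to\infty$, so $f_0'(x)v\to0$. In both alternatives $pf_0'(x)v\to0$. A limit of the vectors $v$ then violates (A) on $N$.

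If (B) fails, there are points $y\in N_t$ with $f^\alpha(y)\le f^\alpha(x)$ and $\delta=\|y-x\|>0$. Put $s'=f_0(y)$. Then $\chi_\alpha(s)\to0$ and $\chi_\alpha(s')$ is bounded. So the limit points of $y$ lie in $N$, and (B) on $N$ gives $\delta\to0$. Let

$$R=\chi_\alpha(s')-\chi_\alpha(s)-p(s'-s)\ge0.$$

As $\mu(s'-s)\le0$, we have $L(y)-L(x)+R\le0$. Hence $R=O(\delta^2)$, and the limiting Lagrangian has nonpositive second derivative along any limit $v$ of $(y-x)/\delta$.

In the second alternative $R\ge c\min\{|s'-s|^2/\alpha,|s'-s|\}$ for some $c>0$, so $s'-s=o(\delta)$. In both alternatives $p(s'-s)=o(\delta)$. Since $f(y)-f(x)\le-p(s'-s)\mathbf 1$, the direction $v$ is critical. This again violates (A) on $N$. □

## 4 The efficient set of a stably well-posed problem

**Definition 3.** *A problem $f\in\mathcal W_{n,l}$ is* regular *if all its solutions lie in $\operatorname{int}K$ and $f'$ has rank $l-1$ at each of them.*

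This is the rank condition of [9, 20]. Regular problems form an open set, because solutions depend upper semicontinuously on $f$. For a regular $f$ we write

$$P=\operatorname{Eff}(f,K),\qquad D=D(f)=\pi f(P)\subseteq H,\qquad q=n-l+1.$$

Let $e_1,\dots,e_l$ be the standard basis of $\mathbb R^l$, and let $\partial_k$ be the derivative on $H$ along $\pi e_k$.

**Lemma 2.** *A regular problem has coordinates $(h,w)\in O\times B$ near $P$, where $O\supseteq D$ is open in $H$ and $B\subseteq\mathbb R^q$ is an open ball about $0$, in which*

$$f(h,w)=h+\big(g(h)+\|w\|^2\big)\mathbf 1\tag{3}$$

*for a smooth function $g$. With $\lambda_k(h)=1/l-\partial_kg(h)$, we have*

$$\partial_kf=e_k-\lambda_k\mathbf 1,\qquad D=\{h\in O:\lambda(h)\ge0\},\qquad P=D\times\{0\}.\tag{4}$$

*Proof:* At $x\in P$ the range of $f'(x)$ is $\lambda^\perp$, which does not contain $\mathbf 1$. So $\pi f$ is a submersion at $x$, and its fibre has tangent space $\ker f'(x)$. On this fibre, $\bar f=\frac1l\sum f_i$ differs from $L$ by a constant. By (A), it has a nondegenerate minimum at $x$.

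The nondegenerate fibrewise minima near $P$ form a submanifold on which $\pi f$ is a local diffeomorphism. Since $\pi f$ is injective on the compact set $P$, they give a smooth section over a neighborhood of $D$. The tangent bundle of the fibres along this section is trivial near $D$, because $D$ is contractible.

We obtain coordinates $(h,u)$ with $\pi f=h$ and $\bar f=g(h)+\langle Q(h,u)u,u\rangle$, where $Q$ is positive definite. Setting $w=Q^{1/2}u$ gives (3). The function $\lambda\cdot f$, with $\sum\lambda_i=1$, is stationary at $(h,w)$ exactly when $w=0$ and $\lambda=\lambda(h)$. This and differentiation of (3) give (4). □

**Lemma 3.** *Let $h\in D$ and suppose that $I=\{k:\lambda_k(h)=0\}$ is nonempty. There are numbers $b_j\ge0$, $j\in I$, such that*

$$\sum_{j\in I}b_j\,\partial_j\lambda_k(h)=\sum_{j\in I}b_j\,\partial_k\lambda_j(h)<0,\qquad k\in I.$$

*Proof:* The matrix $M=(\partial_j\partial_kg(h))_{j,k\in I}$ is symmetric. Let $b\ge0$ be nonzero and supported on $I$. By (4), $v=(-\pi b,0)$ satisfies $f'v=-b$. It is a critical direction, so $b^TMb>0$ by (A). Now let $b$ minimize $b^TMb$ over the unit simplex of $\mathbb R^I$. Then $(Mb)_k\ge b^TMb>0$ for all $k\in I$. □

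This is the completely-$\mathcal S$ condition familiar from oblique reflection problems [22]. It lets us round the corners of $D$. Put

$$\Pi=\lambda_1\cdots\lambda_l,\qquad D_\eta=\{h\in D:\Pi(h)\ge\eta\}.$$

Call a smooth vector field $Z$ *outward* if $Z\lambda_k<0$ at every point of $D$ where $\lambda_k=0$, for each $k$.

**Proposition 2.** *Let $f$ be regular. For small $\eta>0$, the set $D_\eta$ is a contractible domain homeomorphic to $P$. Its isotopy class does not depend on $\eta$ and is locally constant in $f$. Given an outward field, for small $\eta$ its trajectories cross $\partial D_\eta$ transversally and fill $D\setminus\operatorname{int}D_\eta$ with arcs from $\partial D_\eta$ to $\partial D$.*

*Proof:* By Lemma 3, the constant field $\pi b$ is outward near a given point. A partition of unity gives an outward field $Z$ on $O$.

For any outward $Z$ there is $c>0$ such that $Z\lambda_k\le-c$ on $D\cap\{\lambda_k\le c\}$. Where $\Pi$ is small and positive in $D$, it follows that

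$$Z\log\Pi=\sum_k\frac{Z\lambda_k}{\lambda_k}\le-\frac{c}{\min_k\lambda_k}+O(1)\le-1.$$

So all small $\eta>0$ are regular values of $\Pi$ on $D$, and the corresponding domains are isotopic.

In the same region, $\min_k\lambda_k$ decreases along $Z$ at a rate of at least $c$. Each trajectory from $\partial D_\eta$ therefore leaves $D$ in a finite time, which depends continuously on the starting point. Conversely, each point of $D\setminus D_\eta$ flows backward to $\partial D_\eta$. Thus $D$ is $D_\eta$ with a collar attached, and is homeomorphic to $D_\eta$. By Proposition 1, both are contractible and homeomorphic to $P$.

Along a smooth path of regular problems, the implicit function theorem shows that $g$ and $\lambda$ vary smoothly. For nearby parameters the same $O$, $Z$ and $\eta$ can be used, so the domains $D_\eta$ form an isotopy. Since regular problems form an open set, the isotopy class is locally constant. □

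**Definition 4.** *The* type *of a regular problem is the isotopy class of $D_\eta$ in $H$, for small $\eta>0$.*

**Example 2.** Let $E=\{\tau\le0\}$ be a domain in $H$. The *model over $E$* is the pair

$$N(E)=\{(h,w)\in H\times\mathbb R^q:\tau(h)+\|w\|^2\le0\},\qquad F(h,w)=h+\|w\|^2\mathbf 1.$$

At a solution we have $(1+\mu)w=0$. Conversely, every feasible $(h,0)$ is a solution, with multiplier $(\mathbf 1/l,0)$. Since $H\cap C=\{0\}$, condition (B) holds and every critical direction has the form $(0,\dot w)$. Along it, $L''=2(1+\mu)\|\dot w\|^2>0$. So the model is admissible, and its efficient set is $E\times\{0\}$.

Models over isotopic domains, or with different defining functions for one domain, are joined by deformations through models.

**Proposition 3.** *If $N(E)$ is diffeomorphic to $K$, then the model over $E$ can be deformed into a regular problem whose type is the class of $E$. The hypothesis holds whenever $E$ is contractible and $n\ge\max\{l,6\}$.*

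*Proof:* Apply Lemma 1 with $f_0=\tau+\|w\|^2$. The resulting map $F^\alpha$ has no boundary solutions and satisfies $\pi F^\alpha=h$, so it is regular. Its function $g$ is $\chi_\alpha(\tau)$, and

$$\lambda_k=1/l-\chi_\alpha'(\tau)\,\partial_k\tau.$$

In particular $E\subseteq\operatorname{int}D_\eta$ for small $\eta$.

On $D$, the number $\chi_\alpha'(\tau)$ is bounded uniformly in $\alpha$. At points of $D$ with $\lambda_k=0$, both $\chi_\alpha'(\tau)$ and $\partial_k\tau$ are therefore bounded below by positive constants. At these points the field $Z=\nabla\tau$ satisfies, for small $\alpha$,

$$Z\lambda_k=-\chi_\alpha''(\tau)\,\|\nabla\tau\|^2\,\partial_k\tau+O(1)<0.$$

So $Z$ is outward. It crosses both $\partial E$ and $\partial D_\eta$ outward, and $Z\tau>0$ between them. Its flow shows that $E$ and $D_\eta$ are isotopic.

If $E$ is contractible, so is $N(E)$. For $q\ge1$, the boundary of $N(E)$ is the double of the contractible manifold $N(E)\cap\{w_1=0\}$. When $n\ge6$ it is simply connected, and Theorem 1 i) applies. □

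**Theorem 3.** *Let $n\ge\max\{l,6\}$. Up to homeomorphism, the efficient sets of regular problems in $\mathcal W_{n,l}$ are exactly the contractible domains in $\mathbb R^{l-1}$. Each of them occurs on a nonempty open set of problems, and so for a polynomial problem with rational coefficients.*

*Proof:* Combine Propositions 2 and 3 with the density of rational polynomials in $C^\infty(K)$. □

## 5 Classification of stably well-posed problems

We now show that the type determines the deformation class. The plan is to shrink the feasible set until its efficient set is $D_\eta$. On $D_\eta$ all the functions $\lambda_k$ are positive, and $g$ can be removed by linear interpolation. The next lemma tells how the moving boundary must cross $\partial D$.

**Lemma 4.** *For a regular problem and small $\eta$, there is a smooth function $\tau$ near $D$ such that:*

*i) $\tau$ is a defining function of $D_\eta$ and has no critical points in $D\setminus\operatorname{int}D_\eta$;*

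*ii) for each $k$, $\partial_k\tau>0$ at all points of $D$ where $\lambda_k=0$.*

*Proof:* Fix an outward field $Z$. Start with the flow time of $Z$ measured from $\partial D_\eta$, extended smoothly so as to be negative in $\operatorname{int}D_\eta$. This function $\tau$ has $Z\tau>0$ on $D\setminus\operatorname{int}D_\eta$. We shall modify it away from $D_\eta$ and keep this inequality, which ensures i).

Let $\Gamma_m$ be the set of points of $D$ where at least $m$ of the $\lambda_k$ vanish. Then $\Gamma_l=\emptyset$. Suppose that ii) holds on $\Gamma_{m+1}$, with $m\ge1$. The set $A$ of points of $\Gamma_m$ where it fails is compact and misses $\Gamma_{m+1}$.

For $a\in A$, take $I$ and $b$ from Lemma 3, so that $|I|=m$, and put $\ell_a=-\sum_{j\in I}b_j\lambda_j$. On a neighborhood $O_a$ of $a$ disjoint from $D_\eta$, we have

$$\lambda_j>0\quad(j\notin I),\qquad\partial_k\ell_a>0\quad(k\in I),\qquad Z\ell_a>0.$$

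On $\Gamma_m\cap O_a$ the vanishing indices are exactly those of $I$, and $\ell_a=0$.

Choose finitely many smooth functions $\psi_a\ge0$, compactly supported in the sets $O_a$, whose sum is positive on $A$. Replace $\tau$ by

$$\tau+\alpha\sum_a\psi_a\tanh(\Lambda\ell_a/\alpha).$$

At a point of $\Gamma_m$ with $\lambda_k=0$, this adds $\Lambda\sum_a\psi_a\partial_k\ell_a$ to $\partial_k\tau$. The added quantity is nonnegative, and it is positive on $A$. So ii) holds on $\Gamma_m$ for large $\Lambda$, whatever $\alpha>0$ is.

The change in $Z\tau$ is at least $-\alpha\sum_a|Z\psi_a|$. Hence $Z\tau$ stays positive for small $\alpha$. Descending induction on $m$ completes the proof. □

**Proposition 4.** *Every regular problem can be deformed into the model over $D_\eta$.*

*Proof:* Use the coordinates of Lemma 2 and the function $\tau$ of Lemma 4. Shrink $O$ so that $\tau>0$ on $O\setminus D_\eta$, and so that $\partial_k\tau>0$ wherever $\lambda_k\le0$ in $O$. Put $\varphi_0=\tau(h)+\|w\|^2$.

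*Step 1: extending $\varphi_0$ to $K$.* Let $\zeta\ge0$ be a smooth function on $\mathbb R$ that is positive exactly on $(-\infty,0)$. Consider the field

$$U=\Big(\sum_k\zeta(\lambda_k(h))\,\pi e_k,\ w\Big).$$

It vanishes on $P$. Off $P$, (3) and (4) give

$$f'U=\sum_k\zeta(\lambda_k)(e_k-\lambda_k\mathbf 1)+2\|w\|^2\mathbf 1>0,\qquad U\varphi_0=\sum_k\zeta(\lambda_k)\,\partial_k\tau+2\|w\|^2>0.$$

There are no solutions outside $P$. After shrinking $O\times B$, a partition of unity therefore extends $U$ to $K$, with $f'U>0$ on $K\setminus P$ and with $U$ pointing strictly outward on $\partial K$.

A forward trajectory in $K\setminus P$ cannot accumulate at $P$, by (B). It cannot remain in a compact subset of $K\setminus P$, since $f_1$ would become unbounded. So it reaches $\partial K$ in a finite time $\theta$. The function $\theta$ is smooth on $K\setminus P$, satisfies $U\theta=-1$, and tends to $+\infty$ at $P$.

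Choose $0<\theta_1<\theta_2$ with $\{\theta\ge\theta_1\}\subseteq O\times B$. Let $\psi$ be smooth, equal to $0$ on $[0,\theta_1]$ and to $1$ on $[\theta_2,\infty)$. Let $\beta\ge0$ be smooth, nonincreasing and eventually zero, with $\beta'\le-\Lambda$ on $[0,\theta_2+1]$. Put

$$\varphi=\psi(\theta)\varphi_0+\beta(\theta).$$

This function equals $\varphi_0$ near $P$, so it extends smoothly to $K$. For large $\Lambda$ it has the following properties:

- $U\varphi>0$ on $K\setminus P$;
- its maximum $\beta(0)$ is attained exactly on $\partial K$;
- $\{\varphi\le0\}\subseteq D_\eta\times B$.

By the first property and Lemma 4 i), $\varphi$ has no critical points in $\{\varphi\ge0\}$.

*Step 2: shrinking the feasible set.* The domains $K_c=\{\varphi\le c\}$, $0\le c\le\beta(0)$, form a smooth family ending at $K$. We claim that every pair $(K_c,f)$ is admissible.

Outside $P$, the direction $-U$ strictly decreases $\varphi$ and all the criteria. So the solutions on $K_c$ lie in $P$, and (B) is inherited from $K$. So is (A) for the multipliers with $\mu=0$.

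Let $(h,0)$ be a solution having a multiplier with $\mu>0$, and let $v=(\dot h,\dot w)$ be a corresponding critical direction. Put $b=-f'v\ge0$. Since $\lambda(h)\cdot f'v=0$, the vector $b$ is supported on $\{k:\lambda_k(h)=0\}$. Applying $\pi$ gives $\dot h=-\pi b$. Therefore

$$0=\varphi'v=-\sum_kb_k\,\partial_k\tau(h).$$

Lemma 4 ii) forces $b=0$. Hence $v=(0,\dot w)$ and $L''(v,v)=2(1+\mu)\|\dot w\|^2>0$. This proves the claim.

*Step 3: removing $g$.* Take $\gamma>0$ so large that $\{\tau+\gamma\|w\|^2\le0\}\subseteq D_\eta\times B$. For $s,t\in[0,1]$ define, on $O\times B$,

$$\varphi^t=(1-t)\varphi+t(\tau+\gamma\|w\|^2),\qquad F^s=h+\big(sg(h)+\|w\|^2\big)\mathbf 1.$$

The sets $N_t=\{\varphi^t\le0\}$ lie in a fixed compact subset of $D_\eta\times B$. Over $D_\eta$ we have $U=(0,w)$. So there $\partial_w\varphi^t\cdot w>0$ for $w\ne0$, while $\varphi^t(h,0)=\tau(h)$. Thus the $N_t$ form a smooth family of domains, and every solution of $(N_t,F^s)$ has $w=0$.

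At $(h,0)$ with $h\in D_\eta$, the strictly positive vector $s\lambda(h)+(1-s)\mathbf 1/l$ annihilates the derivative of $F^s$. Every critical direction is therefore in the kernel of this derivative, and has the form $(0,\dot w)$. Since $\varphi^t(h,\cdot)$ is minimal at $0$, we get $L''\ge2\|\dot w\|^2$ along it. This proves (A).

For distinct $h,h'\in D_\eta$, we have

$$\max_i(h_i'-h_i)+s\big(g(h')-g(h)\big)>0.$$

Indeed, this holds for $s=0$ because $h'-h\in H\setminus\{0\}$, and for $s=1$ by (B) for $f$. So it holds for all $s\in[0,1]$. Hence $F^s(h',w)\le F^s(h,0)$ forces $h'=h$, and then $w=0$. This proves (B).

We have joined $(K_0,f)=(N_0,F^1)$ to $(N_1,F^0)$. The latter is the model over $D_\eta$, with defining function $\tau/\gamma$. □

We can now prove the main result.

**Theorem 4.** *Let $n\ge\max\{6,2l-2\}$. Every component of $\mathcal W_{n,l}$ contains regular problems, and all of them have the same type. The type defines a bijection*

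$$\{\text{components of }\mathcal W_{n,l}\}\ \longrightarrow\ \{\text{isotopy classes of contractible domains in }\mathbb R^{l-1}\},$$

*which takes the convex component to the class of the ball.*

*Proof: The map is well defined.* The $l\times n$ matrices of rank at most $l-2$ form a finite union of manifolds of codimension at least $2(n-l+2)>n+1$. Consider a piecewise smooth path $f^s$. The matrices $M-(f^s)'(x)$, with $\operatorname{rank}M\le l-2$, $x\in K$ and $s\in[0,1]$, therefore form a null set. So for almost every linear map $A$, all the maps $f^s+A$ have rank at least $l-1$ everywhere.

By Lemma 1, each component contains a problem without boundary solutions. Adding a suitable small linear map makes it regular.

Now join two regular problems by a polygonal path in $\mathcal W_{n,l}$, and apply Lemma 1 to the whole path. We obtain a path without boundary solutions. Its endpoints have the original types, because the penalty changes neither their solutions nor the maps near them. Adding a suitable small linear map makes the whole path regular. By Proposition 2, the two types agree.

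*The map is onto.* This is Proposition 3.

*The map is one-to-one.* Let $f$ and $\tilde f$ be regular and have the same type, represented by $E$. By Proposition 4 and Example 2, they are joined in $\mathcal W_{n,l}$ to $F\circ\Phi$ and $F\circ\tilde\Phi$ respectively, where $\Phi,\tilde\Phi:K\to N(E)$ are diffeomorphisms.

The reflection $w_1\mapsto-w_1$ preserves $N(E)$ and $F$. We may therefore assume that $\Phi^{-1}\circ\tilde\Phi$ preserves orientation. By Theorem 1 iii), it is isotopic to the identity. Composing the isotopy with $F\circ\Phi$ gives a path in $\mathcal W_{n,l}$ between the two maps.

Finally, the model over the unit ball of $H$ is a convex problem on $K$. Adding $\alpha\|x\|^2\mathbf 1$, with $\alpha>0$ small, makes it strongly convex without leaving its component. □

**Corollary 2.**

*i) If $l\le4$ and $n\ge6$, every stably well-posed problem is joined to a strongly convex one by a path of stably well-posed problems.*

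*ii) A regular problem whose efficient set is not homeomorphic to a ball exists if and only if $n\ge l\ge5$. In that case $\mathcal W_{n,l}$ has infinitely many components.*

*Proof:* Part i) follows from Theorem 4 and Theorem 1 i), ii).

Regularity requires $n\ge l-1$. If $n=l-1$, Proposition 4 shows that $D_\eta=N(D_\eta)$ is diffeomorphic to $K$. If $l\le4$, then $D_\eta$ is a ball by Theorem 1 i). If $n\ge l\ge5$, Proposition 3 realizes the infinitely many domains of Theorem 1 iv). For $n=l=5$ we use here that $N(E)$ is $E\times[0,1]$ with rounded corners.

To separate the components when $n<2l-2$, consider $f(x)+\|z\|^2\mathbf 1$ on the unit ball of $\mathbb R^{n+j}$. Its solutions are the points $(x,0)$ with $x$ a solution for $f$. This operation is continuous in $f$ and preserves (A), (B), regularity and the type. Theorem 4 applies for large $j$, so problems of different types lie in different components. □

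**Remark 1.** Let $l=5$ and $n\ge8$. By Theorem 4, the following statement is equivalent to the smooth Schoenflies conjecture in $\mathbb R^4$: every regular problem whose efficient set is homeomorphic to a ball lies in the convex component. Indeed, by [4] and the uniqueness of the smooth structure of $S^3$, the domains of $\mathbb R^4$ homeomorphic to a ball are exactly those bounded by a smooth 3-sphere.

The proof of Corollary 2 shows that adding variables in this way never changes the type. Repeating a criterion does not change the efficient set, but it can remove the obstruction.

**Corollary 3.** *Let $l\ge6$, $n\ge2l$ and $f\in\mathcal W_{n,l}$. Then $(f_1,\dots,f_l,f_l)$ lies in the convex component of $\mathcal W_{n,l+1}$.*

*Proof:* Repetition is continuous and preserves (A) and (B), so we may assume that $f$ is regular. Let $\omega$ be a smooth function on $K$ that equals $w_1$ near $P$. For small $\alpha>0$, consider

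$$(f_1,\dots,f_{l-1},f_l+\alpha\omega,f_l-\alpha\omega).$$

Its solutions are near $P$. By (3), it is regular and its efficient set is

$$\{(h,w):h\in D,\ |w_1|\le\alpha\lambda_l(h)/2,\ w_2=\dots=w_q=0\}.$$

The interior of this $l$-manifold is homeomorphic to the interior of $D_\eta\times[0,1]$. The latter manifold has simply connected boundary, so both interiors are simply connected at infinity. Hence the new type has simply connected boundary. It is the class of the ball by Theorem 1 i), ii). □

The last consequence transfers Novikov's theorem to semialgebraic sets, in the manner of [15].

**Corollary 4.** *Fix $l\ge7$ and $n\ge2l-2$. For polynomial maps with rational coefficients, membership in $\mathcal W_{n,l}$ is decidable, but membership in its convex component is not.*

*Proof:* Conditions (A), (B) and regularity are first order sentences over the reals, so they are decidable. For a regular polynomial problem, $\partial D(f)$ is a compact semialgebraic set. One can triangulate it and compute a presentation of its fundamental group [2].

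Let $G$ be given by a finite presentation, with $H_1(G)=H_2(G)=0$. Theorem 1 v) gives a compact contractible $(l-1)$-manifold $E$ with $\pi_1(\partial E)\cong G$. By Theorem 1 i), $E\times[0,1]$ is a ball. So $E$ embeds in $S^{l-1}$, and hence as a domain in $\mathbb R^{l-1}$. By Theorem 3, some regular rational polynomial problem has $\pi_1(\partial D(f))\cong G$.

We can find such an $f$ by enumerating polynomials and sequences of Tietze transformations together. By Theorems 1 and 4, it lies in the convex component exactly when $G$ is trivial. An algorithm for the former question would contradict Theorem 1 v). □

## References

[1] Alexander, J.W., On the subdivision of 3-space by a polyhedron, *Proceedings of the National Academy of Sciences USA*, **10**, 1924, pp. 6-8.

[2] Basu, S., Pollack, R. and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

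[3] Boumal, N., Criscitiello, C. and Rebjock, Q., Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972, 2026.

[4] Brown, M., A proof of the generalized Schoenflies theorem, *Bulletin of the American Mathematical Society*, **66**, 1960, pp. 74-76.

[5] Casson, A.J. and Harer, J.L., Some homology lens spaces which bound rational homology balls, *Pacific Journal of Mathematics*, **96**, 1981, pp. 23-36.

[6] Cerf, J., La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie, *Publications Mathématiques de l'IHÉS*, **39**, 1970, pp. 5-173.

[7] Chernavsky, A.V. and Leksine, V.P., Unrecognizability of manifolds, *Annals of Pure and Applied Logic*, **141**, 2006, pp. 325-335.

[8] Crespi, G.P., Guerraggio, A. and Rocca, M., Well posedness in vector optimization problems and vector variational inequalities, *Journal of Optimization Theory and Applications*, **132**, 2007, pp. 213-226.

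[9] Hamada, N., Hayano, K., Ichiki, S., Kabata, Y. and Teramoto, H., Topology of Pareto sets of strongly convex problems, *SIAM Journal on Optimization*, **30**, 2020, pp. 2659-2686.

[10] Kervaire, M.A., Smooth homology spheres and their fundamental groups, *Transactions of the American Mathematical Society*, **144**, 1969, pp. 67-72.

[11] Kvalheim, M.D., Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions, arXiv:2503.10828, 2025.

[12] Lucchetti, R. and Patrone, F., A characterization of Tykhonov well-posedness for minimum problems, with applications to variational inequalities, *Numerical Functional Analysis and Optimization*, **3**, 1981, pp. 461-476.

[13] Mazur, B., A note on some contractible 4-manifolds, *Annals of Mathematics*, **73**, 1961, pp. 221-228.

[14] Milnor, J., *Lectures on the h-Cobordism Theorem*, Princeton University Press, Princeton, 1965.

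[15] Nabutovsky, A., Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres, *Communications on Pure and Applied Mathematics*, **48**, 1995, pp. 381-428.

[16] Newman, M.H.A., Boundaries of ULC sets in Euclidean n-space, *Proceedings of the National Academy of Sciences USA*, **34**, 1948, pp. 193-196.

[17] Osuna-Gómez, R., Rufián-Lizana, A. and Ruíz-Canales, P., Invex functions and generalized convexity in multiobjective programming, *Journal of Optimization Theory and Applications*, **98**, 1998, pp. 651-661.

[18] Palais, R.S., Extending diffeomorphisms, *Proceedings of the American Mathematical Society*, **11**, 1960, pp. 274-277.

[19] Rocca, M., *Well-posed vector optimization problems and vector variational inequalities*, Working paper 2004/28, Facoltà di Economia, Università dell'Insubria, Varese, 2004.

[20] Smale, S., Global analysis and economics I: Pareto optimum and a generalization of Morse theory, *Dynamical Systems* (M.M. Peixoto ed.), Academic Press, New York, 1973, pp. 531-544.

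[21] Tanabe, H., Fukuda, E.H. and Yamashita, N., Convergence rates analysis of a multiobjective proximal gradient method, *Optimization Letters*, **17**, 2023, pp. 333-350.

[22] Taylor, L.M. and Williams, R.J., Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant, *Probability Theory and Related Fields*, **96**, 1993, pp. 283-317.

[23] Wan, Y.-H., On local Pareto optima, *Journal of Mathematical Economics*, **2**, 1975, pp. 35-42.
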